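\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Wcut}{\mathrm{Wcut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\title{Weighted Cut and Balanced Minimum Cut Without Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Fang and Li showed that the balanced minimum cut problem and the weighted cut problem become equivalent once both are relaxed to eigenvalue problems. We relate the two discrete problems themselves, on every doubly-weighted graph and with a loss that does not depend on the number $k$ of parts. An $\alpha$-approximation for weighted cut yields $k$ parts, each within a factor $1\pm\eps$ of the average mass, at $O(\alpha\log(2/\eps))$ times the cost of the best perfectly balanced partition. Conversely, an $\alpha$-approximation for the perfectly balanced problem with two parts yields an $O(\alpha)$-approximation for weighted cut with exactly $k$ parts. The method also gives better algorithms. For every fixed $\eps$ and all $k$, nearly balanced partitioning has approximation ratio $O(\sqrt{\log n\log k})$ in general graphs and $O(1)$ in graphs that exclude a fixed minor. Earlier algorithms with these ratios allowed parts of twice the average size, and the best ratio known for imbalance $\eps$ and arbitrary $k$ was $O(\log n)$.
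\end{abstract}

\section{Introduction}
A graph with weights on both its vertices and its edges arises whenever a large graph is coarsened, since each supernode must record how much it contains. There are two usual ways of asking for a good partition of such a graph into $k$ parts. The \emph{balanced minimum cut problem} prescribes equal masses and minimizes the total boundary. The \emph{weighted cut problem} leaves the masses free and minimizes the sum of the ratios of boundary to mass. The second problem includes the ratio cut and the normalized cut.

Xu, Fang and Li \cite{xfl} proved that the two problems are equivalent after indicator functions are replaced by real functions: both relaxations are solved by the first $k$ eigenfunctions of the weighted Laplacian. This does not transfer any guarantee from one discrete problem to the other. Already on a path with $n$ vertices and $k=2$, the relaxed optima are smaller than the discrete ones by a factor of order $n$.

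We remove the relaxation. Our contributions are the following.
\begin{enumerate}
\item Any $\alpha$-approximation for weighted cut gives a partition whose $k$ masses are within a factor $1\pm\eps$ of the average, and whose cost is $O(\alpha\log(2/\eps))$ times the perfectly balanced optimum (Theorem~\ref{thm:main}(a)). Recursive bisection loses a factor $\log k$ and allows parts of twice the average mass.
\item Any $\alpha$-approximation for the perfectly balanced problem with two parts gives an $O(\alpha)$-approximation for weighted cut with exactly $k$ parts (Theorem~\ref{thm:main}(b)). Thus, up to constant factors, weighted cut is at least as hard to approximate as nearly balanced cut and at most as hard as perfectly balanced cut. The imbalance in the first reduction cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For every fixed $\eps$ we obtain polynomial-time algorithms for the nearly balanced problem with ratio $O(\sqrt{\log n\log k})$, and with ratio $O(1)$ on minor-free graphs (Corollary~\ref{cor:alg}). This improves the $O(\log n)$ ratio of Feldmann and Foschini \cite{ff} for all $k=n^{o(1)}$ in general graphs and for all $k$ in minor-free graphs. It also reduces the size violation of Krauthgamer, Naor and Schwartz \cite{kns} from $2$ to $1+\eps$.
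\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} contains the definitions, some elementary lemmas and a level set method based on a variational problem. Section~\ref{sec:thy} proves the two reductions and derives the algorithms. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
\subsection{Balanced Minimum Cut Problem}
For two parts of exactly equal size, R\"acke \cite{racke} gave an $O(\log n)$-approximation, improving on Feige and Krauthgamer \cite{fk}. Every constant ratio is NP-hard \cite{bonnet}. When $k$ is part of the input, perfect balance admits no useful approximation \cite{ar}: ratio $n^c$ is NP-hard for each $c<1$, even on trees \cite{ff}. One therefore allows some imbalance and compares the cost with the perfectly balanced optimum.

If parts may have twice the average size, recursive bisection with a sparsest cut algorithm loses a factor $O(\log k)$ over that algorithm \cite{lr,st}. Spreading metrics give ratio $O(\log n)$ \cite{enrs}, and semidefinite programming gives $O(\sqrt{\log n\log k})$ \cite{kns}. Bansal et al.\ \cite{bansal} obtain comparable results from a weighted small-set expansion routine, which has a size constraint built in. The weighted cut problem has no such constraint.

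For parts of size at most $1+\eps$ times the average, Andreev and R\"acke \cite{ar} obtained ratio $O(\eps^{-2}\log^{1.5}n)$. Feldmann and Foschini \cite{ff} obtained $O(\log n)$, independently of $\eps$, with a running time whose exponent depends on $\eps$. To our knowledge this is the best published polynomial-time ratio for arbitrary $k$, even on planar graphs. For planar graphs and $k=2$, Fox, Klein and Mozes \cite{fkm} gave a bicriteria approximation scheme.

\subsection{Weighted Cut Problem}
For $k=2$ the weighted cut problem is the sparsest cut problem. It has ratio $O(\sqrt{\log n})$ in general \cite{arv} and $O(1)$ on minor-free graphs \cite{kpr}. For larger $k$, the spectral relaxation is analysed by higher-order Cheeger inequalities \cite{lot,li}. These lose a square root of the objective and do not control the masses of the parts. Hanauer et al.\ \cite{hanauer} approach the normalized cut through expander hierarchies. Xu, Fang and Li \cite{xfl} also identify the initial clustering problem of a multilevel algorithm with weighted cut on the coarsened graph, so Theorem~\ref{thm:main}(b) applies to that problem as well.

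\subsection{Techniques Taken from Earlier Work}
The carving step and the well-linked split of Lemma~\ref{lem:split} come from hierarchical decompositions for oblivious routing \cite{bkr,rst}. Labelling the nodes of a decomposition tree by a dominant side is an idea of Feige and Krauthgamer \cite{fk}. Combining rounded sizes with bin packing follows \cite{hs,ar,ff}. The quadratic program in Lemma~\ref{lem:level} is the dual of total variation denoising \cite{chambolle}. Passing to the best subset of a set is the improvement step of Lang and Rao \cite{langrao}, and splitting sets until they expand internally appears in \cite{ogt}. We prove the versions that we need.

\section{Carving and Level Sets}\label{sec:prelim}
\subsection{Some Definitions and Lemmas}
\begin{definition}[Doubly-weighted graph]
A doubly-weighted graph $G$ has a set $V$ of $n$ vertices with positive integer masses $m_v$, and a set $E$ of edges with positive integer weights $w_{uv}$. It is connected unless stated otherwise. Write $m(S)=\sum_{v\in S}m_v$, and extend other vertex functions to sets in the same way. Let $w(A,B)$ be the total weight of the edges between disjoint sets $A$ and $B$. Put
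\[
\partial S=w(S,V\setminus S),\qquad \phi(S)=\frac{\partial S}{m(S)}\quad(S\ne\emptyset).
\]
For a partition $\pi$ of $V$ into nonempty parts, put
\[
\cost(\pi)=\sum_{C\in\pi}\partial C,\qquad \Wcut(\pi)=\sum_{C\in\pi}\phi(C).
\]
\end{definition}

\begin{definition}[The two problems]
Let $2\le k\le n$ and $s=m(V)/k$. The weighted cut problem is to minimize $\Wcut$ over partitions into exactly $k$ parts. Such a partition is $\eps$-balanced if every part has mass in $[(1-\eps)s,(1+\eps)s]$. The balanced minimum cut problem is to minimize $\cost$ over $0$-balanced partitions. When discussing it, we assume that one exists and write $\OPT$ for the minimum. The case $k=2$ is minimum bisection.
\end{definition}

Weights are written in unary, so the size of an instance is $N=m(V)+\sum_{uv\in E}w_{uv}$. Our reductions call an assumed algorithm on instances of size $N^{O(1)}$, with an absolute exponent. The integer $\alpha\ge1$ denotes a known bound on its ratio on those instances. Auxiliary masses that are multiples of $1/n$ are scaled to integers before a call. We write $x_+=\max(x,0)$.

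\begin{lemma}[Completion]\label{lem:complete}
Let $S_1,\dots,S_r$ be disjoint nonempty sets, where $S_1$ has the largest mass. Adding all uncovered vertices to $S_1$ gives a partition with $\Wcut\le2\sum_{i>1}\phi(S_i)$.
\end{lemma}
\begin{proof}
The enlarged set has boundary at most $\sum_{i>1}\partial S_i$, and its mass is at least every $m(S_i)$.
\end{proof}

For a partition $\cP$, let $d_\cP(v)$ be the weight of the edges at $v$ that leave the part of $v$. Then $d_\cP(V)=\cost(\cP)$. Let $y_\cP(v)=d_\cP(v)+1/n$. To \emph{carve} a set $S$ is to remove its vertices from their parts and make $S$ a new part.

\begin{lemma}[Carving]\label{lem:carve}
In a graph with at most $n$ vertices, connected or not, carving $S$ decreases $\cost(\cP)$ if $d_\cP(S)>2\,\partial S$. This holds in particular if $1\le\partial S\le y_\cP(S)/4$.
\end{lemma}
\begin{proof}
The cut edges with an end in $S$ have weight at least $d_\cP(S)/2$ before carving and exactly $\partial S$ afterwards. Other edges are unaffected. Under the last hypothesis, $d_\cP(S)\ge4\,\partial S-1\ge3\,\partial S$.
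\end{proof}

Call a nonempty set $S$ \emph{tight} if $\phi(A)\ge\phi(S)$ for every nonempty $A\subseteq S$. To \emph{tighten} a set is to replace it by a subset that minimizes $\phi$. The result is tight, and it can be found in polynomial time by minimum cut computations \cite{langrao}.

\begin{lemma}[Tight sets]\label{lem:tight}
If $S$ is tight and $\emptyset\ne A\subseteq S$, then
\begin{equation}\label{eq:inside}
\phi(A)\le\phi(S)+\frac{2w(A,S\setminus A)}{m(A)}.
\end{equation}
If $U$ is a union of disjoint tight sets, each with $\phi\le\Phi$, then every set $R$ satisfies
\begin{equation}\label{eq:outside}
\partial(R\setminus U)\le\partial R+\Phi\,m(R\cap U).
\end{equation}
\end{lemma}
\begin{proof}
Tightness gives $\partial(S\setminus A)\ge\phi(S)m(S\setminus A)$, that is,
\[
\partial S-\partial(S\setminus A)\le\phi(S)m(A)\qquad\text{for all }A\subseteq S.
\]
Together with $\partial A+\partial(S\setminus A)=\partial S+2w(A,S\setminus A)$, this gives \eqref{eq:inside}. Every cut function satisfies $\partial(R\setminus S)+\partial(S\setminus R)\le\partial R+\partial S$, as one checks edge by edge. Hence $\partial(R\setminus S)\le\partial R+\phi(S)m(R\cap S)$. Removing the tight sets one at a time gives \eqref{eq:outside}.
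\end{proof}

\subsection{Level Set Method}
A weighted cut algorithm does not control the masses of its parts. However, if it returns $r$ parts inside a region $X$, their average mass is at most $m(X)/r$. The next lemma finds a region in which $r$ can be taken of order $m(X)/s$. This is how we avoid a loss of $\log k$.

\begin{lemma}\label{lem:level}
Given $y:V\to\mathbb{Q}_{>0}$ and a rational $\beta>0$, one can compute in polynomial time a list of at most $n$ nonempty sets with the following property. Suppose $\pi$ is a partition into parts of mass at most $s$, and $y(V)>4\beta\,\cost(\pi)$. Then some $X$ in the list contains more than $m(X)/(2s)$ disjoint nonempty sets $A$ with $\partial A\le y(A)/\beta$.
\end{lemma}
\begin{proof}
Consider flows $f(u,v)=-f(v,u)$ on the edges with $|f(u,v)|\le\beta w_{uv}$, and set
\[
\rho(v)=\frac1{m_v}\Big(y(v)-\sum_u f(v,u)\Big).
\]
Choose $f$ to minimize $\sum_v m_v\rho(v)^2$. This is a convex quadratic program, so it can be solved exactly in polynomial time \cite{ktk}. The derivative of the objective in $f(u,v)$ is $-2(\rho(u)-\rho(v))$. Therefore every edge satisfies
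\begin{equation}\label{eq:sat}
\rho(u)>\rho(v)\quad\Longrightarrow\quad f(u,v)=\beta w_{uv}.
\end{equation}
The list consists of the nonempty sets $X_\lambda=\{v:\rho(v)>\lambda\}$ with $\lambda\ge0$.

Write $z(v)=m_v\rho(v)$. Call a part $C\in\pi$ \emph{good at $\lambda$} if $z(C\cap X_\lambda)>2\beta\,\partial C$, and \emph{bad at $\lambda$} otherwise. If $C$ is good, then $A=C\cap X_\lambda$ is nonempty. By \eqref{eq:sat},
\begin{align*}
y(A)&\ge z(A)+\beta w(A,V\setminus X_\lambda)-\beta w(A,X_\lambda\setminus A)\\
&=z(A)+\beta\,\partial A-2\beta w(A,X_\lambda\setminus A)\ \ge\ \beta\,\partial A,
\end{align*}
because $w(A,X_\lambda\setminus A)\le\partial C$.

On $[0,\infty)$ the function $\lambda\mapsto z(C\cap X_\lambda)$ is nonincreasing, right-continuous and eventually zero. So $C$ is bad exactly on an interval $[\lambda_C,\infty)$, and
\[
\int_{\lambda_C}^\infty m(C\cap X_\lambda)\,d\lambda
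=\sum_{v\in C}m_v(\rho(v)-\lambda_C)_+\le z(C\cap X_{\lambda_C})\le2\beta\,\partial C.
\]
These integrals sum to at most $2\beta\,\cost(\pi)$. On the other hand,
\[
\int_0^\infty m(X_\lambda)\,d\lambda\ge z(V)=y(V)>4\beta\,\cost(\pi).
\]
Hence for some $\lambda$ the good parts contain more than half of the mass of $X_\lambda$. Each has mass at most $s$, so there are more than $m(X_\lambda)/(2s)$ of them.
\end{proof}

\section{Two Reductions}\label{sec:thy}
The following is the unrelaxed counterpart of the equivalence in \cite{xfl}. The implied constants are absolute, and $k$ is part of the input.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose weighted cut has a polynomial-time $\alpha$-approximation, and let $0<\eps<1$. Then a randomized algorithm finds an $\eps$-balanced $k$-partition of cost $O(\alpha\log(2/\eps))\,\OPT$ in expected time $2^{\mathrm{poly}(1/\eps)}k^{O(1/\eps^2)}N^{O(1)}$.
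\item[(b)] Suppose minimum bisection has a polynomial-time $\alpha$-approximation. Then weighted cut has a polynomial-time $O(\alpha)$-approximation.
\end{enumerate}
\end{theorem}

\subsection{From Weighted Cut to Balanced Minimum Cut}
We first cut the graph into pieces of mass at most $4s$. We then subdivide the pieces and reassemble them into nearly equal parts.

\subsubsection{Coarse partition}
\begin{lemma}\label{lem:coarse}
Given an $\alpha$-approximation for weighted cut, one can find in polynomial time a partition $\cP$ into pieces of mass at most $4s$ with $\cost(\cP)\le64\alpha\,\OPT$.
\end{lemma}
\begin{proof}
If $k\le4$, take $\cP=\{V\}$. Otherwise start with the partition into singletons, each of which has mass at most $s$. Put $\beta=16\alpha$ and repeat the following step.

Apply Lemma~\ref{lem:level} with $y=y_\cP$. For each $X$ in the list, form a graph $G_X$ with vertex masses $y$ on $X$. If $X\ne V$, contract $V\setminus X$ to a vertex $o$ of mass $y(V)$. For each $1\le r\le|X|$, run the weighted cut algorithm on $G_X$. Ask for $r$ parts if $X=V$, where $r=1$ is trivial. Otherwise ask for $r+1$ parts and discard the one containing $o$. Either way we obtain $r$ disjoint nonempty subsets of $X$. If any set $S$ obtained in this way satisfies
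\begin{equation}\label{eq:improve}
m(S)\le4s\qquad\text{and}\qquad\partial S\le y(S)/4,
\end{equation}
carve it and begin the next step. If there is none, stop.

Since $k>4$, such a set is a proper subset of $V$, so $\partial S\ge1$. By Lemma~\ref{lem:carve}, each step decreases the integer $\cost(\cP)\le2N$. All pieces keep mass at most $4s$.

It remains to show that the process does not stop while $\cost(\cP)>4\beta\,\OPT$. In that case Lemma~\ref{lem:level} provides $X$ and $r>m(X)/(2s)$ disjoint sets $A\subseteq X$ with $\partial A/y(A)\le1/\beta$. Apply Lemma~\ref{lem:complete} in $G_X$ to these sets, together with the heaviest set $\{o\}$ if $X\ne V$. It shows that the corresponding weighted cut instance has optimum at most $2r/\beta$. The returned sets $S_1,\dots,S_r$ therefore satisfy
\[
\sum_{i=1}^r\left(\frac{\beta}{2\alpha}\cdot\frac{\partial S_i}{y(S_i)}+\frac{r\,m(S_i)}{m(X)}\right)\le2r.
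\]
Some summand is at most $2$. Its set has $\partial S_i/y(S_i)\le4\alpha/\beta=1/4$ and $m(S_i)\le2m(X)/r<4s$, so it satisfies \eqref{eq:improve}.
\end{proof}

\subsubsection{Refinement}
From here on, part (a) uses the weighted cut algorithm only with two parts, on connected induced subgraphs of $G$ with auxiliary masses. We call this a \emph{two-way algorithm}. The next two statements do not require $G$ to be connected. For a colouring $\chi$ of a set $Q$, let $\cost_Q(\chi)$ be twice the weight of the edges of $G[Q]$ whose ends have different colours.

\begin{lemma}\label{lem:split}
Let $Q\subseteq V$ with $|Q|\ge2$. Given a two-way algorithm of ratio $\alpha$, one can partition $Q$ in polynomial time into at most three sets, each a singleton or of mass at most $m(Q)/2$, so that the following holds. Let $d_Q(v)$ be the weight of the edges from $v$ to the other sets of this partition. Then every colouring $\chi$ of $Q$ has a colour $h$ with
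\[
\sum_{v\in Q:\,\chi(v)\ne h}d_Q(v)\le8\alpha\,\cost_Q(\chi).
\]
\end{lemma}
\begin{proof}
Work in $G[Q]$, starting with the partition $\cP$ into singletons. If $d_\cP=0$, stop. If $d_\cP$ is nonzero on two components, carve the one of smaller mass. Otherwise $d_\cP$ is supported on one component $K$, and we run the two-way algorithm on $G[K]$ with masses $y_\cP$. If it returns a value above $1/4$, stop. If not, both sides satisfy the last hypothesis of Lemma~\ref{lem:carve}, and we carve the side with smaller $m$-mass. Repeat. Each carving decreases the cost and creates a part of mass at most $m(Q)/2$.

When the process stops, every $A\subseteq Q$ satisfies
\begin{equation}\label{eq:linked}
\min\{d_\cP(A),d_\cP(Q\setminus A)\}\le8\alpha\,w(A,Q\setminus A).
\end{equation}
This is clear if $d_\cP=0$. Otherwise it suffices to consider $\emptyset\ne A\subsetneq K$. The weighted cut value of $\{A,K\setminus A\}$ exceeds $1/(4\alpha)$ and is at most $2w(A,K\setminus A)/\min\{y_\cP(A),y_\cP(K\setminus A)\}$, which gives \eqref{eq:linked}.

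While there are at least four parts, merge the two lightest. Their union has mass at most $m(Q)/2$. Merging does not increase $d_\cP$ at any vertex, so \eqref{eq:linked} holds for the final function $d_Q$. Let $h$ be a colour whose class maximizes $d_Q$. Every other class $A$ has $d_Q(A)\le d_Q(Q\setminus A)$. Summing \eqref{eq:linked} over these classes proves the lemma.
\end{proof}

We use the rounding theorem of Kleinberg and Tardos \cite{kt}. Given a probability vector $x_v$ on a finite set of colours for each vertex $v$, it samples in expected polynomial time a colouring $\chi$ with
\begin{equation}\label{eq:kt}
\Pr[\chi(v)=j]=x_{vj},\qquad\Pr[\chi(u)\ne\chi(v)]\le\|x_u-x_v\|_1.
\end{equation}

\begin{theorem}\label{thm:refine}
Let $0<\eps<1$. Given a two-way algorithm of ratio $\alpha$ and a partition $\cP$ into pieces of mass at most $4s$, one can find an $\eps$-balanced $k$-partition of cost at most
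\[
\cost(\cP)+O(\alpha\log(2/\eps))\,\OPT
\]
in expected time $2^{\mathrm{poly}(1/\eps)}k^{O(1/\eps^2)}N^{O(1)}$. If one asks only for at most $k$ parts of mass at most $(1+\eps)s$, the expected time is $F(\eps)N^{O(1)}$ for some function $F$.
\end{theorem}
\begin{proof}
Measure masses in units of $s$, so that $s=1$ and $m(V)=k$. Set
\[
p=\lceil9/\eps\rceil,\qquad\eta=1/p,\qquad q=4p+1,\qquad\delta=\eta^6/80,\qquad L=\lceil\log_2(4/\delta)\rceil.
\]

\emph{Step 1: a tree for each piece.}
Split each $P\in\cP$ recursively by Lemma~\ref{lem:split}, stopping at singletons and at sets of mass at most $\delta$. An inner node at depth $i$ has mass in $(\delta,4\cdot2^{-i}]$. So the inner nodes occupy at most $L$ levels, and the tree has at most $3^{L+1}$ nodes. Call a leaf \emph{heavy} if its mass exceeds $\delta$. Heavy leaves are singletons.

Let $h$ assign a colour in $\{1,\dots,q\}$ to each inner node. Let $x$ assign a probability vector on these colours to each vertex of $P$. Define
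\[
\Psi_P(h,x)=\sum_{Q\text{ inner}}\ \sum_{v\in Q}d_Q(v)\,(1-x_{v,h(Q)})
+\sum_{uv\in E\text{ inside a leaf}}w_{uv}\|x_u-x_v\|_1.
\]
Nodes on the same level are disjoint. Hence, by Lemma~\ref{lem:split}, every colouring $\chi$ of $P$ with $q$ colours, viewed as an integral $x$, satisfies
\begin{equation}\label{eq:psiupper}
\min_h\Psi_P(h,\chi)\le(8\alpha L+1)\cost_P(\chi).
\end{equation}
Conversely, round $x$ by \eqref{eq:kt}, independently in each leaf. An edge between two children of $Q$ can be bichromatic only if one of its ends has a colour other than $h(Q)$. The resulting colouring therefore satisfies
\begin{equation}\label{eq:psilower}
\E\,\cost_P(\chi)\le2\Psi_P(h,x).
\end{equation}

\emph{Step 2: a table for each piece.}
A \emph{signature} is a vector $a=(a_1,\dots,a_q)$ in which each entry is either $0$ or a multiple of $\eta^2$ in $[\eta,1]$. Colour $j$ is \emph{large} if $a_j>0$ and \emph{small} otherwise. Let $b\in[0,4]$ be a multiple of $\eta/n$, and write $M_j=\sum_{v\in P}m_vx_{vj}$. Let $c(P,a,b)$ be the minimum of $\Psi_P(h,x)$ over all $h$ and all $x$ that are integral on heavy leaves, subject to
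\[
a_j\le M_j\le a_j+\eta^2\ \ (j\text{ large}),\qquad
M_j\le2\eta\ \ (j\text{ small}),\qquad
\sum_{j\text{ small}}M_j\ge b.
\]
The value is infinite if the constraints cannot be met. Once $h$ and the colours of the heavy leaves are fixed, this is a linear program. There are at most $q^{3^{L+1}}$ such choices, so all the tables can be computed in time $2^{\mathrm{poly}(1/\eps)}N^{O(1)}$.

\emph{Step 3: a global plan.}
A \emph{plan} chooses a pair $(a^P,b^P)$ for each piece and assigns each nonzero entry of each $a^P$ to one of $k$ bins. Let $\ell_i$ be the sum of the entries in bin $i$. We require
\begin{equation}\label{eq:plan}
\ell_i\le1\ \text{ for all }i,\qquad\sum_Pb^P\ge\sum_{i=1}^kg_i,\quad\text{where }g_i=(1-2\eta-\ell_i)_+.
\end{equation}
In particular, a bin holds at most $p$ entries. The value of the plan is $\sum_Pc(P,a^P,b^P)$.

There is a plan of value at most $(8\alpha L+1)\OPT$. To see this, take an optimal balanced partition $C_1,\dots,C_k$. In each piece $P$, make every set $C_i\cap P$ of mass at least $\eta$ a large colour. Round its mass down to a multiple of $\eta^2$, and put this entry in bin $i$. Merge the other intersections greedily into groups of mass less than $2\eta$, so that all groups but at most one have mass at least $\eta$. These groups are the small colours. At most $4p+1=q$ colours are used, and we pad with empty small colours. Let $b^P$ be the total mass of the small colours, rounded down to a multiple of $\eta/n$.

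The large colours cover at most $\ell_i+\eta$ of the mass of $C_i$. There are at most $n$ pieces, so
\[
\sum_Pb^P\ge\sum_i(1-\eta-\ell_i)_+-\eta.
\]
If some $g_i$ is positive, the right side is at least $\sum_ig_i$. If none is, the second condition of \eqref{eq:plan} is trivial. So this is a plan. Its colourings cut only edges that the optimum cuts, and \eqref{eq:psiupper} bounds its value.

A plan of minimum value can be found by dynamic programming. There are at most $p^2$ possible nonzero entries, and a plan has at most $pk$ entries in all. Thus there are at most $(pk+1)^{p^2}$ possible multisets of entries. One program runs over the pieces and records the least value for each multiset and each total $\sum_Pb^P$. A second runs over the bins and records, for each multiset, the least $\sum_ig_i$ over packings with all $\ell_i\le1$. Comparing the two tables gives an optimal plan. Let $\Psi^*\le(8\alpha L+1)\OPT$ be its value.

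\emph{Step 4: rounding.}
In each piece take the solution $(h,x)$ selected by the plan, and round it as in Step 1. Call the outcome \emph{successful} if each colour $j$ receives mass within $\eta^2$ of $M_j$. Repeat the rounding of that piece until it is successful.

Consider a single trial. The mass of a colour is a sum of independent contributions from the leaves, each either constant or in $[0,\delta]$. The variance of any subsum is therefore at most $\delta$ times its mean, hence at most $4\delta$. Condition on any outcome in one leaf. Failure then requires the other leaves to deviate by at least $\eta^2-\delta\ge\eta^2/2$ in some colour. Chebyshev's inequality and $q\le5/\eta$ give
\begin{equation}\label{eq:fail}
\Pr[\text{failure}\mid\text{outcome in one leaf}]\le16q\delta/\eta^4\le\eta.
\end{equation}
In particular, a trial succeeds with probability at least $1/2$.

Let $Y_P$ be the total mass of the small colours in one trial, and let $\mu_P=\E Y_P\ge b^P$. Applying \eqref{eq:fail} to the contribution of each leaf to $Y_P$ gives
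\[
\E[Y_P\mid\text{success}]\ge\E[Y_P\mathbf{1}_{\text{success}}]\ge(1-\eta)\mu_P.
\]
Also $\mathrm{Var}[Y_P\mid\text{success}]\le2\,\E(Y_P-\mu_P)^2\le2\delta\mu_P$. Let $Y$ be the total mass of the small colours in the accepted outcomes, and let $\mu=\sum_P\mu_P$. The pieces are independent, so with probability at least $3/4$,
\begin{equation}\label{eq:sand}
Y\ge(1-\eta)\mu-2\sqrt{2\delta\mu}\ge(1-2\eta)\mu-2\delta/\eta\ge(1-2\eta)\sum_ig_i-\eta.
\end{equation}
By \eqref{eq:psilower}, the accepted colourings have expected total cost at most $4\Psi^*$. With probability at least $3/4$ their total cost is at most $16\Psi^*$. We repeat Step 4 until this bound and \eqref{eq:sand} both hold.

\emph{Step 5: assembly.}
Put each large colour class into the bin given by the plan. Bin $i$ now has mass in $[\ell_i-\eta,\ell_i+2\eta]$. Each small class has mass at most $3\eta$. Add the small classes one at a time, always to a currently lightest bin. Such a bin has mass at most $1$, so every final mass is at most $1+3\eta$.

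Let $t$ be the least final mass. A bin that receives a small class ends with mass at most $t+3\eta$. Hence
\begin{equation}\label{eq:fill}
Y\le\sum_i(t+4\eta-\ell_i)_+.
\end{equation}
Suppose $t<1-9\eta$. A bin $i_0$ of final mass $t$ has $\ell_{i_0}\le t+\eta<1-8\eta$, so $g_{i_0}>3\eta$. Using \eqref{eq:sand} and $0\le g_i\le1$, we get
\[
Y\ge\sum_i(g_i-2\eta)_+-\eta\ge\sum_i(g_i-3\eta)_+=\sum_i(1-5\eta-\ell_i)_+.
\]
Each term on the right is at least the corresponding term of \eqref{eq:fill}, and the term $i_0$ is strictly larger. This is a contradiction. So $t\ge1-9\eta\ge1-\eps$, and the bins form an $\eps$-balanced partition. An edge between bins joins different pieces or different colours of one piece. The cost is thus at most $\cost(\cP)+16\Psi^*$, and $L=O(\log(2/\eps))$.

\emph{The one-sided version.}
Set every $b^P=0$, and drop the second condition of \eqref{eq:plan} and the test \eqref{eq:sand}. They were used only for the lower bound. Replace the dynamic programs by a mixed integer program. Its integer variables count the pieces with each signature and the bins with each admissible multiset of entries. It requires $k$ bins in total, and that each entry value occur equally often in pieces and in bins. Continuous variables assign the pieces to signatures, with these counts and with costs $c(P,a,0)$. For fixed integer counts this is a transportation problem, which has an integral optimum. The number of integer variables depends only on $\eps$, so Lenstra's algorithm \cite{lenstra} takes time $F(\eps)N^{O(1)}$.
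\end{proof}

Lemma~\ref{lem:coarse} and Theorem~\ref{thm:refine} together prove Theorem~\ref{thm:main}(a). Algorithm~\ref{algo} summarizes the reduction.

\begin{algorithm}[htbp]
\caption{Nearly Balanced Partition from a Weighted Cut Algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $G,k,\eps$
\ENSURE an $\eps$-balanced $k$-partition
\STATE Compute pieces of mass at most $4s$ by carving inside level sets (Lemma~\ref{lem:coarse}).
\STATE Split each piece recursively (Lemma~\ref{lem:split}) and tabulate $c(P,a,b)$.
\STATE Find a plan of minimum value.
\STATE Round the selected solutions independently in the leaves, repeating as in Step 4.
\STATE Place the large classes as planned, and add each small class to a lightest bin.
\end{algorithmic}
\end{algorithm}

\subsection{From Balanced Minimum Cut to Weighted Cut}
Throughout this subsection we assume an $\alpha$-approximation for minimum bisection. A \emph{packing} is a family of disjoint nonempty vertex sets. We first find a large packing for a single bound on $\phi$, and then combine the packings for different bounds.

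\begin{lemma}\label{lem:exact}
In a connected doubly-weighted graph, let $U\subseteq V$ and integers $T_1,T_2$ be given. Suppose some set $R$ has $m(R\cap U)=T_1$ and $m(R\setminus U)=T_2$. Then one can find such a set in polynomial time with boundary at most $2\alpha$ times the least possible.
\end{lemma}
\begin{proof}
Let $m'_v=m_v$ on $U$ and $m'_v=(m(V)+1)m_v$ elsewhere. The two conditions are equivalent to $m'(R)=T$, where $T=T_1+(m(V)+1)T_2$. By complementation assume $T\le m'(V)/2$. The case $T=0$ is trivial, and $T=m'(V)/2$ is a bisection problem. Otherwise attach a new vertex of mass $m'(V)-2T$ to any vertex by an edge of weight $1$. The bisections of the new graph correspond exactly to the sets $R$ with $m'(R)=T$, by taking the side of the new vertex. The weight cut lies between $\partial R$ and $\partial R+1\le2\,\partial R$.
\end{proof}

\begin{lemma}\label{lem:pack}
Given a rational $\Lambda>0$, one can find in polynomial time a packing whose sets have $\phi\le534\alpha\Lambda$, and which is at least as large as every packing whose sets have $\phi\le\Lambda$.
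\end{lemma}
\begin{proof}
Let $\Phi=534\alpha\Lambda$. We grow a packing $\cF$ of tight sets with $\phi\le\Phi$, starting from the empty one. Let $U$ be its current union. There are phases $j=0,1,\dots,\lfloor\log_2m(V)\rfloor$. In phase $j$, apply Lemma~\ref{lem:exact} to all attainable pairs $T_1,T_2$, and look among the outputs for a set $R$ with
\begin{equation}\label{eq:cand}
2^j\le m(R)<2^{j+1},\qquad m(R\cap U)\le m(R)/3,\qquad\phi(R)\le2\alpha\Lambda.
\end{equation}
If there is none, the phase ends. Otherwise perform the following round and search again.

By \eqref{eq:outside}, $\phi(R\setminus U)\le3\alpha\Lambda+\Phi/2$. Tighten $R\setminus U$, and start a list with this one set. While the list has fewer than $12$ sets, search each member $S$ for a set $\emptyset\ne A\subsetneq S$ with
\[
w(A,S\setminus A)\le12\alpha\Lambda\min\{m(A),m(S\setminus A)\}.
\]
If $G[S]$ is disconnected, take a component. Otherwise apply Lemma~\ref{lem:exact} in $G[S]$ for every attainable mass. When such an $A$ is found, replace $S$ by $A$ and $S\setminus A$ and tighten both. When no member yields one, stop. By \eqref{eq:inside}, a split raises $\phi$ by at most $24\alpha\Lambda$. There are at most $11$ splits, so the final sets have
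\[
\phi\le\Phi/2+3\alpha\Lambda+264\alpha\Lambda=\Phi.
\]
Add them to $\cF$. Each round covers a new vertex, so there are at most $n$ rounds.

If a round produces $12$ sets, call their union a \emph{batch}. Otherwise call each of its sets \emph{solid}. Since the search failed in a solid set $S$, every $A\subseteq S$ satisfies
\begin{equation}\label{eq:solid}
w(A,S\setminus A)\ge6\Lambda\min\{m(A),m(S\setminus A)\}.
\end{equation}
With $n_1$ solid sets and $n_2$ batches, the final packing has $n_1+12n_2$ members.

Now take any packing with $\phi\le\Lambda$. At most $n_1$ of its members contain more than half of the mass of some solid set. Let $\mathcal O$ be the family of the other members. For $O\in\mathcal O$, inequality \eqref{eq:solid} shows that the solid sets together cover at most $\partial O/(6\Lambda)\le m(O)/6$ of its mass.

Let $j(O)=\lfloor\log_2m(O)\rfloor$. At the end of phase $j(O)$ we have $m(O\cap U)>m(O)/3$, since otherwise Lemma~\ref{lem:exact} would return a set satisfying \eqref{eq:cand}. So more than a sixth of the mass of $O$ lies in batches $B$ whose phase $j(B)$ is at most $j(O)$. Summing over $O$ gives
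\[
\frac{|\mathcal O|}6\le\sum_B\ \sum_{O:\,j(O)\ge j(B)}\frac{m(O\cap B)}{m(O)}\le\sum_B\frac{m(B)}{2^{j(B)}}\le2n_2.
\]
The given packing therefore has at most $n_1+12n_2$ members.
\end{proof}

\begin{lemma}\label{lem:augment}
Let $\cF$ be a packing of tight sets with $\phi\le\Phi$, and let $\cG$ be a packing with $\phi\le\Theta$, where $\Phi\ge0$ and $\Theta>0$. If $|\cF|\le r\le|\cG|$, one can find in polynomial time a packing $\cF'$ of exactly $r$ tight sets with $\phi\le\Phi+4\Theta$ and
\[
\sum_{S\in\cF'}\phi(S)\le\sum_{S\in\cF}\phi(S)+2(r-|\cF|)(\Phi+4\Theta).
\]
\end{lemma}
\begin{proof}
Let $U$ be the union of $\cF$. We choose one nonempty \emph{cell} inside each $R\in\cG$. Suppose some $S\in\cF$ meets $R$ and satisfies $w(R\cap S,S\setminus R)\le2\Theta\,m(R\cap S)$. Then choose $R\cap S$, which has $\phi\le\Phi+4\Theta$ by \eqref{eq:inside}. If there is no such $S$, then $m(R\cap U)\le\partial R/(2\Theta)\le m(R)/2$. In that case choose $R\setminus U$, which has $\phi\le\Phi+2\Theta$ by \eqref{eq:outside}.

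The cells are disjoint. Let $t_0$ of them lie outside $U$, and let $t_S$ lie in $S$. We may add any cell outside $U$ to the packing. We may also replace a set $S$ by any $t\ge2$ of its cells, which increases the size by $t-1$. These operations reach every size from $|\cF|$ up to
\[
t_0+\sum_{S\in\cF}\max(1,t_S)\ge|\cG|.
\]
As $t\le2(t-1)$, reaching size $r$ uses at most $2(r-|\cF|)$ cells. Tighten the cells used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\phi_1\le\dots\le\phi_k$ be the ratios of the parts of an optimal weighted cut. They lie in $[1/m(V),N]$. Put $\Lambda_i=2^i/m(V)$ and $\Theta_i=534\alpha\Lambda_i$ for $i=0,1,\dots$, stopping at the first $i$ with $\Lambda_i\ge N$. Let $\cG_i$ be the packing of Lemma~\ref{lem:pack} for $\Lambda_i$, and put
\[
r_{-1}=0,\qquad r_i=\min\Big\{k,\ \max_{j\le i}|\cG_j|\Big\}.
\]
For $1\le t\le k$ we have $r_i\ge t$ whenever $\Lambda_i\ge\phi_t$. So the first $i$ with $r_i\ge t$ satisfies $\Lambda_i\le2\phi_t$, and the last $r_i$ equals $k$.

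Start with the empty packing. Whenever $r_i>r_{i-1}$, use Lemma~\ref{lem:augment} with $\cG_i$ to enlarge the packing to $r_i$ sets. After stage $i$ all its sets have $\phi\le4(\Theta_0+\dots+\Theta_i)\le8\Theta_i$. The final packing $\cF$ has $k$ sets and
\[
\sum_{S\in\cF}\phi(S)\le16\sum_i(r_i-r_{i-1})\Theta_i\le32\cdot534\,\alpha\sum_{t=1}^k\phi_t.
\]
Lemma~\ref{lem:complete} turns it into a $k$-partition at the price of a factor $2$.
\end{proof}

\subsection{Algorithms for Nearly Balanced Partitioning}
We use three published results, stated for unit masses and arbitrary edge weights.
\begin{enumerate}
\item[(i)] Weighted cut with two parts has ratio $O(\sqrt{\log n})$ \cite{arv}, and ratio $O_t(1)$ on $K_t$-minor-free graphs \cite{kpr}.
\item[(ii)] A partition into pieces of size at most $2n/k$ with cost $O(\sqrt{\log n\log k})\,\OPT$ can be found in randomized polynomial time \cite{kns}.
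\item[(iii)] For edge lengths $\ell\ge0$ and $\Delta>0$, a $K_t$-minor-free graph can be partitioned in polynomial time into sets of diameter at most $\Delta$ in its shortest-path metric, with cost $O_t(1/\Delta)\sum_{uv\in E}w_{uv}\ell_{uv}$ \cite{kpr}.
\end{enumerate}
Results (i) and (ii) extend to our masses, with $\log N$ in place of $\log n$. Attach $m_v-1$ pendant vertices to each $v$, using edges whose weight is a large enough polynomial in $N$ that no approximate solution cuts them. This preserves $K_t$-minor-freeness for $t\ge3$.

\begin{corollary}\label{cor:alg}
Fix $0<\eps<1$, and let the weights be bounded by a polynomial in $n$. For all $k$, a randomized polynomial-time algorithm finds an $\eps$-balanced $k$-partition of cost
\[
O\Big(\sqrt{\log n}\,\big(\sqrt{\log k}+\log(2/\eps)\big)\Big)\,\OPT.
\]
On $K_t$-minor-free graphs the cost is $O_t(\log(2/\eps))\,\OPT$. If only the upper bound $(1+\eps)s$ is required, the running time is $F(\eps)n^{O(1)}$.
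\end{corollary}
\begin{proof}
For general graphs, apply Theorem~\ref{thm:refine} with the two-way algorithm (i) and the partition (ii).

For minor-free graphs, obtain the pieces from a spreading metric as in \cite{enrs}. Minimize $\sum_{uv\in E}w_{uv}\ell_{uv}$ over pseudometrics $\ell\le1$ on $V$ such that $\sum_um_u(1-\ell_{uv})\le s$ for every $v$. This is a linear program, and an optimal balanced partition shows that its value is at most $\OPT$. Apply (iii) with $\Delta=1/2$. Any two vertices of a piece have $\ell_{uv}\le1/2$, so each piece has mass at most $2s$. The cost is $O_t(1)\,\OPT$. Now apply Theorem~\ref{thm:refine} with (i). This is allowed because the two-way algorithm is called only on induced subgraphs.
\end{proof}

The formulation in \cite{ff} has unit masses and bounds part sizes by $\lceil n/k\rceil$. It reduces to ours by adding $k\lceil n/k\rceil-n$ isolated vertices, since the proof of the corollary does not use connectivity.

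Finally, some imbalance in Theorem~\ref{thm:main}(a) is necessary. By part (b) and R\"acke's bisection algorithm \cite{racke}, its hypothesis holds with $\alpha=O(\log N)$. A version of part (a) with $\eps=0$ and even a polylogarithmic loss would thus approximate perfectly balanced partitioning within a polylogarithmic factor. That task is NP-hard \cite{ar,ff}.

\section{Conclusion}\label{sec:conc}
The relation between balanced minimum cut and weighted cut survives without relaxation. For every fixed $\eps$, the best approximation ratio for weighted cut lies between those for $\eps$-balanced partitioning and for exact bisection, up to factors independent of $k$ and a polynomial change in the instance size. The reduction also shows that the ratios previously obtained with parts of twice the average size hold with arbitrarily small constant imbalance.

Two questions are not settled here. One is whether the factor $\log(2/\eps)$ can be removed. The other is whether Theorem~\ref{thm:main}(b) remains true when the assumed algorithm is only $\eps$-balanced for a fixed $\eps$.

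\end{document}
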